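# Optimal Weights for Importance Weighted Marginal Posterior Density Estimation from Markov Chain Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen proved that, among importance weighted marginal density estimators (IWMDEs), the conditional marginal density estimator (CMDE) minimizes the variance of a single term. We minimize the asymptotic variance of the Markov chain average itself. We work at a fixed evaluation point, assuming that the CMDE has finite variance and that the sampler converges geometrically in $L^2$. We characterize the optimal weight and obtain an efficiency bound that is sharp for reversible samplers and reduces to Chen's inequality under independent sampling. For an $m$-block Gibbs sampler that updates the block of interest first or last, the CMDE is strictly suboptimal at almost every point where it is not exact. It loses at most a factor $m$, and this constant is best possible. Finally, given one initial weight that is positive on the posterior support and whose terms have a finite moment of order greater than two, we construct a data-driven IWMDE that attains the optimal asymptotic variance. It needs neither the conditional density nor any smoothness of the posterior.

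**Keywords:** Asymptotic variance, Batch means, Conditional density estimation, Gibbs sampler, Markov chain sampling, Rao–Blackwellization.

## 1 Introduction

Consider a $k$-dimensional parameter $\theta=(x,y)$, where $x$ consists of the first $j<k$ components. Its posterior density $\pi(x,y)$ has support $S=\{\pi>0\}$ and is known up to a constant. We suppress the data in the notation. From a Markov chain sample $\{\Theta_i=(X_i,Y_i),\,1\le i\le n\}$ with stationary density $\pi$, we wish to estimate the marginal density

$$p(t)=\int\pi(t,y)\,dy$$

at a fixed point $t\in R^j$.

Let $w_C(x|y)$ be the conditional posterior density of $x$ given $y$. The CMDE (Gelfand, Smith and Lee 1992) averages $w_C(t|Y_i)$. Because $w_C$ is often unavailable, Chen (1993, 1994) introduced the IWMDE

$$\hat p_w=\frac1n\sum_{i=1}^nF_w(\Theta_i),\qquad F_w(x,y)=w(x|y)\frac{\pi(t,y)}{\pi(x,y)}, \tag{1.1}$$

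where the weight $w$ is any conditional density vanishing outside $S$. The choice $w=w_C$ gives the CMDE. Writing $V_w=\mathrm{Var}_\pi F_w$ and $V_C=V_{w_C}$, Theorem 2.1 of Chen (1993) states that

$$V_C\le V_w. \tag{1.2}$$

The CMDE has been the benchmark ever since. Wang, Chen, Kuo and Lewis (2019) designed a partition weighted estimator to reproduce its performance when $w_C$ is unknown. Bartoš, Wagenmakers, Marsman and van den Bergh (2026) describe it as the IWMDE of least asymptotic variance. However, Inequality (1.2) ignores the dependence in the sample. The error of (1.1) is governed by

$$\sigma_w^2=V_w+2\sum_{l\ge1}\mathrm{Cov}_\pi\{F_w(\Theta_0),F_w(\Theta_l)\}. \tag{1.3}$$

The effect of conditioning on such variances has been studied outside the IWMDE class. Liu, Wong and Kong (1994) showed that it helps for functions of one component in a two-block Gibbs sampler, whereas Geyer (1995) showed that it can hurt in general. Building on Dellaportas and Kontoyiannis (2012), Berg, Zhu and Clayton (2019) improved the estimator of Liu, Wong and Kong by control variates. Their method needs tractable conditional expectations, which the IWMDE is meant to avoid. These results do not identify the weight that minimizes (1.3).

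In this paper, we characterize that weight and attain its variance. We assume throughout that $V_C<\infty$ and that the sampler converges geometrically in $L^2$. We give sharp bounds on the loss of the CMDE, and we prove that the loss is strictly positive for the Gibbs and Metropolis-within-Gibbs samplers specified in Theorem 2.3. Given an initial weight satisfying a positivity and a moment condition, we then attain the least possible value of (1.3), using only the posterior ratios already computed in (1.1). For those samplers the benchmark is therefore surpassed, without knowledge of $w_C$.

The paper is organized as follows. Section 2 describes the optimal weight and compares it with the CMDE. Section 3 shows how to choose the weight from the sample. Section 4.1 treats the bivariate normal model, and Section 4.2 gives a constrained model in which the bound for Gibbs samplers is approached. Section 5 discusses the scope of the results. The remaining proofs are in the appendices.

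## 2 Optimal Importance Weighted Marginal Density Estimation

We begin with notation. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(\pi)$, let $L_0^2$ be its mean-zero subspace, and put $\bar f=f-E_\pi f$. Let $P$ be the transition operator of the sampler, $P^*$ its adjoint, and $\|\cdot\|_0$ the operator norm on $L^2_0$. Define

$$h(y)=w_C(t|y),\qquad H=\{(x,y):h(y)>0\},\qquad Gf(y)=\int f(x,y)w_C(x|y)\,dx .$$

Thus $G$ is both the Gibbs update of $x$ and the orthogonal projection onto the functions of $y$. Two conditions are in force throughout.

**Condition 1.** $h\in L^2$ and $E_\pi h=p(t)>0$.

**Condition 2.** $\sum_{l\ge1}\|P^l\|_0<\infty$.

Condition 1 says that the CMDE is unbiased and has finite variance. By submultiplicativity, Condition 2 is equivalent to geometric decay of $\|P^l\|_0$. It holds for uniformly ergodic samplers and for reversible geometrically ergodic samplers (Roberts and Rosenthal 1997).

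For $f\in L^2$, let

$$Cf=\sum_{l\ge1}(P^l+P^{*l})\bar f,\qquad \sigma^2(f)=\langle\bar f,(I+C)\bar f\rangle\ge 0 .$$

Then $\sigma_w^2=\sigma^2(F_w)$, and we write $\sigma_C^2=\sigma^2(h)$. Replacing $P$ by $P^*$ changes none of these quantities.

Let $\mathcal W$ be the set of weights with $V_w<\infty$. Let $\mathcal W^\pm$ be the larger set in which $w(\cdot|y)$ may take negative values but is still integrable with integral one. Put

$$\sigma_*^2=\inf_{w\in\mathcal W}\sigma_w^2,\qquad \sigma_\pm^2=\inf_{w\in\mathcal W^\pm}\sigma_w^2 .$$

Since $F_w=hw/w_C$,

$$\begin{aligned}
\{F_w:w\in\mathcal W\}&=\mathcal F\stackrel{def}{=}\{F\in L^2:F\ge0,\ GF=h\},\\
\{F_w:w\in\mathcal W^\pm\}&=\{F\in L^2:F=0\text{ off }H,\ GF=h\}.
\end{aligned} \tag{2.1}$$

Indeed, a given $F$ comes from the weight that equals $w_CF/h$ on $H$ and $w_C$ elsewhere. All these estimators are unbiased under stationarity.

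**Theorem 2.1**

*(a) A weight $w\in\mathcal W$ attains $\sigma_*^2$ if and only if, for some measurable $\lambda$,*

$$F_w=\{\lambda(y)-CF_w\}_+\quad\text{a.e. on }H. \tag{2.2}$$

*In particular, the CMDE attains $\sigma_*^2$ if and only if $Ch$ agrees on $H$ with a function of $y$.*

*(b) Suppose that $P$ is reversible with spectrum on $L_0^2$ contained in $[\rho_1,\rho_2]\subset(-1,1)$. Alternatively, let $P$ be arbitrary with $\|P\|_0\le\rho_2<1$, and set $\rho_1=-\rho_2$. Then $\sigma_*^2$ is attained by a weight that is unique a.e. on $H$, and*

$$\sigma_C^2\le\left\{1+\frac{(\rho_2-\rho_1)^2}{(1-\rho_1^2)(1-\rho_2^2)}\right\}\sigma_w^2\qquad\text{for all }w\in\mathcal W^\pm. \tag{2.3}$$

*(c) For all $-1<\rho_1\le0\le\rho_2<1$, equality holds in (2.3), with $\sigma_C^2>0$, for some posterior, some reversible sampler and some $w\in\mathcal W$.*

**Proof:** See Appendix A. ■

For independent sampling, $\rho_1=\rho_2=0$ and (2.3) is Chen's Inequality (1.2).

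For Gibbs samplers the optimal weight is explicit, and the loss of the CMDE has a bound that does not depend on the convergence rate. From now on, $K$ denotes a $\pi$-invariant kernel that leaves $x$ unchanged. The sampler $P=KG$ updates $y$ by $K$ and then draws $x$ from $w_C$. If $x$ is drawn first, so that $P=GK$, the results below apply with $K^*$ in place of $K$. Define

$$Q=GKG,\qquad v=\sum_{l\ge0}Q^l\bar h,\qquad g=Kv-Qv,\qquad D=\|v\|^2-\|Kv\|^2. \tag{2.4}$$

The series converges because $Q^l=GP^l$ for $l\ge1$.

**Theorem 2.2** *Let $P=KG$.*

*(a) For every $w\in\mathcal W^\pm$,*

$$\sigma_w^2=D+\|F_w-h+g\|^2. \tag{2.5}$$

*Hence $\sigma_\pm^2=D+\|g1_{H^c}\|^2$, and $\sigma_*^2$ is attained by*

$$w_*(x|y)=w_C(x|y)\,\frac{\{\lambda(y)-Kv(x,y)\}_+}{h(y)}\quad\text{on }H, \tag{2.6}$$

*where $\lambda(y)$ makes $w_*(\cdot|y)$ integrate to one.*

*(b) Let $K=K_1\cdots K_{m-1}$, where each $K_i$ is a reversible positive semidefinite kernel, for example a Gibbs update. Then*

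$$\sigma_w^2\ge\frac{\sigma_C^2+V_C}{m}\qquad\text{for all }w\in\mathcal W^\pm. \tag{2.7}$$

*For the two-block Gibbs sampler with $h>0$ a.e., $\sigma_\pm^2=(\sigma_C^2+V_C)/2$.*

*(c) For every $m\ge2$, the supremum of $\sigma_C^2/\sigma_*^2$ over such $m$-block Gibbs samplers with $V_C>0$ equals $m$.*

**Proof:** See Appendix B for (a) and (b), and Section 4.2 for (c). ■

The next result shows that the CMDE loses in essentially every problem handled by these samplers. Let $T$ be the set of $s$ for which $0<p(s)<\infty$ and the function $r_s(y)=w_C(s|y)/p(s)$ belongs to $L^2$. Call $t\in T$ *regular* if

$$B_\eta=\{s\in T:\|r_s-r_t\|<\eta\}$$

has positive Lebesgue measure for every $\eta>0$. Any interior point of $T$ at which $s\mapsto r_s$ is continuous in $L^2$ is regular. Let $M$ denote a $\pi$-invariant kernel that leaves $y$ unchanged, such as a Metropolis update of $x$.

**Theorem 2.3** *Almost every point of $T$ is regular. Suppose that $t$ is regular, that $V_C>0$, and that one of the following holds:*

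*(i) $P=KG$ or $P=GK$;*

*(ii) $P=\alpha M+(1-\alpha)K$, where $0<\alpha<1$ and $K,M$ are reversible;*

*(iii) $P=KM$ or $P=MK$, where $K,M$ are reversible and $-1$ is not an eigenvalue of $M$.*

*In cases (ii) and (iii), suppose also that either $h>0$ a.e., or $h$ is bounded and $P$ is uniformly ergodic. Then*

$$\sigma_*^2<\sigma_C^2 .$$

**Proof:** See Appendix C. ■

The requirement $V_C>0$ excludes only the case in which the CMDE has no error. Case (i) allows arbitrary constraints on the parameter space.

## 3 Choosing the Weight $w$ from the Sample

The weights in (2.2) and (2.6) involve $w_C$ and the transition operator, so they cannot usually be computed. We now attain their variance with neither. We start from a weight $w_0\in\mathcal W$ such that

$$w_0>0\text{ on }S,\qquad F_0\stackrel{def}{=}F_{w_0}\in L^{2+\delta}(\pi)\text{ for some }\delta>0. \tag{3.1}$$

The value of $\delta$ need not be known. The moment condition holds, for instance, if $h$ and $w_0/w_C$ are bounded.

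Let $A_1,A_2,\ldots$ list every half-open dyadic cube of $R^j$ infinitely often. Write $w_0(A|y)=\int_Aw_0(x|y)dx$, and for $r\ge1$ put

$$w_r(x|y)=\begin{cases}w_0(x|y)1_{A_r}(x)/w_0(A_r|y)&\text{if }w_0(A_r|y)\ge1/r,\\ w_0(x|y)&\text{otherwise.}\end{cases}$$

Each $w_r$ is a weight, and $w_r\le rw_0$. Let $\mathcal B_1,\mathcal B_2,\ldots$ be successively finer partitions of $R^{k-j}$ that generate the Borel sets, where $\mathcal B_J$ has at most $J$ cells. The candidate weights are

$$w(x|y)=\sum_{B\in\mathcal B_J}\sum_{r=0}^J\alpha_{B,r}1_B(y)w_r(x|y),\qquad\sum_{r=0}^J\alpha_{B,r}=1\text{ for each }B. \tag{3.2}$$

Let $\mathcal W_J$ consist of those with all $\alpha_{B,r}\ge0$, and $\mathcal W_J^\pm$ of those with all $|\alpha_{B,r}|\le J$.

Take $N=\lfloor\sqrt n\rfloor$, and integers $J$ and $\ell$ depending on $n$ such that

$$J\to\infty,\qquad J^6/\ell\to0,\qquad\log\ell=o(\log n). \tag{3.3}$$

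For $n>N(\ell+2)$, the estimator $\hat p$ is obtained by

(1) discarding the first $N$ draws and dividing the next $N\ell$ draws into $N$ batches of length $\ell$;

(2) choosing $\hat w\in\mathcal W_J$ to minimize the batch means criterion

$$\hat\sigma_w^2=\frac\ell N\sum_{i=1}^N(\mu_{w,i}-\mu_w)^2,$$

where $\mu_{w,i}$ is the mean of $F_w$ over batch $i$ and $\mu_w$ is the mean over all batches;

(3) discarding $N$ more draws and averaging $F_{\hat w}$ over the remaining $n'=n-N(\ell+2)$ draws.

Step (2) is a convex quadratic program in the coefficients. Ties are broken by least Euclidean norm. The posterior enters only through the ratios $\pi(t,Y_i)/\pi(X_i,Y_i)$.

Building weights from partitions follows Wang *et al.* (2019). Minimizing an estimate of the asymptotic variance was used to select control variates by Belomestny, Iosipoi, Moulines, Naumov and Samsonov (2020).

**Theorem 3.1** *Assume (3.1) and (3.3). For the stationary chain,*

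$$\lim_{n\to\infty}nE\{\hat p-p(t)\}^2=\sigma_*^2 .$$

*For every initial distribution from which the chain converges to $\pi$ in total variation,*

$$\sqrt n\{\hat p-p(t)\}\stackrel{d}{\to}N(0,\sigma_*^2)\qquad\text{and}\qquad\hat\sigma^2_{\hat w}\to\sigma_*^2\text{ in probability}.$$

*If $\mathcal W_J^\pm$ is used in Step (2), the same conclusions hold with $\sigma_\pm^2$ in place of $\sigma_*^2$.*

**Proof:** See Appendix D. ■

Thus $\hat p$ is asymptotically at least as accurate as every IWMDE with a fixed weight in $\mathcal W$, including the CMDE. Under the hypotheses of Theorem 2.3, it is strictly more accurate than the CMDE, and hence than any method that only matches the CMDE.

## 4 Illustration of the Results

### 4.1 A Bivariate Normal Model

Let $x$ and $y$ be jointly normal with standard normal marginals and correlation $\rho$, where $0<|\rho|<1$. We use the two-block Gibbs sampler, for which $\|P\|_0=|\rho|$. After rescaling, the normal example of Chen (1993) is the case $\rho=0.1$.

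Let $\phi$ be the $N(0,1)$ density and $\phi_a(\cdot|z)$ the $N(az,1-a^2)$ density. Composing normal transitions gives

$$h(y)=\phi_\rho(t|y),\qquad Kv=\sum_{l\ge1}\{\phi_{\rho^{2l}}(t|x)-\phi(t)\},$$

which determines the optimal weight (2.6). At $t=0$, the lag $l$ autocovariance of $h$ is

$$c_l=\phi(0)^2\{(1-\rho^{4l+4})^{-1/2}-1\}.$$

By Theorem 2.2(b),

$$\sigma_C^2=c_0+2\sum_{l\ge1}c_l,\qquad\sigma_\pm^2=c_0+\sum_{l\ge1}c_l .$$

The gain is negligible for $\rho=0.1$. As $|\rho|\to1$, however, $c_l/c_0\to(l+1)^{-1/2}$, so Fatou's lemma gives $\sigma_C^2/\sigma_\pm^2\to2$.

A simple nonnegative weight also beats the CMDE. The weight $w=\phi(x)$ has finite variance $V_\phi$ when $\rho^2<1/3$. For such $\rho$, take $w=(1-\epsilon)w_C+\epsilon\phi$. Since $Kv$ is a mean-zero function of $x$,

$$2\langle F_w-h,g\rangle=-2\epsilon\langle\bar h,Qv\rangle=-\epsilon(\sigma_C^2-V_C).$$

Equation (2.5) then yields

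$$\sigma_w^2=\sigma_C^2-\epsilon(\sigma_C^2-V_C)+\epsilon^2(V_\phi-V_C).$$

Here $\sigma_C^2-V_C\ge2\|K\bar h\|^2>0$. So for any finite grid of evaluation points, one sufficiently small $\epsilon$ improves on the CMDE at all of them.

### 4.2 A Constrained Model with $m$ Parameters

Inequality (2.7) gives $\sigma_C^2/\sigma_*^2\le m$. The following example completes the proof of Theorem 2.2(c).

#### 4.2.1 Model and Posterior

Fix an integer $d\ge3$, and let $x\in[0,d+1)$ and $y\in[0,d)^{m-1}$. Put $z_0=\lfloor x\rfloor$, $z_i=\lfloor y_i\rfloor$ and $z=(z_1,\ldots,z_{m-1})$. Let $\beta=\arccos(-1)/d$, so that $\omega=\exp(2\beta\sqrt{-1})$ is a primitive $d$th root of unity. For $0<\eta<1$, define

$$\chi=\omega^{\sum_{i=1}^{m-1}(m-i)z_i},\qquad\psi=1+\eta\,\mathrm{Re}\,\chi .$$

For $\epsilon>0$, the posterior is

$$\pi(x,y)\propto\begin{cases}1&\text{if }x<d\text{ and }z_0+\cdots+z_{m-1}\equiv0\text{ or }1\pmod d,\\ \epsilon\psi&\text{if }x\ge d,\\0&\text{otherwise.}\end{cases}$$

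The Gibbs sampler updates $y_1,\ldots,y_{m-1},x$ in this order. We take $t=d+1/2$, so that $h=\epsilon\psi/(2+\epsilon\psi)$.

#### 4.2.2 The Asymptotic Variances

Suppose that $x<d$, and let $\xi_0\in\{0,1\}$ be the residue of $z_0+\cdots+z_{m-1}$. Given $y$ and $x<d$, it is a fair bit. Updating $y_i$ replaces the current residue $\xi_{i-1}$ by a fresh fair bit $\xi_i$, and so adds $\xi_i-\xi_{i-1}$ to $z_i$ modulo $d$.

Let $Q_0$ be the transition matrix of the random walk on $z$ with these increments. It is irreducible and aperiodic, since its possible increments include zero and every unit vector. The operator $Q$ maps into the functions of $z$. On those functions it is the matrix

$$\frac{2}{2+\epsilon\psi}\,Q_0+\frac{\epsilon\psi}{2+\epsilon\psi}\,Q_1,$$

where $Q_1$ describes the updates when $x\ge d$. This matrix is also irreducible and aperiodic. Since $P^l=KQ^{l-1}G$, Condition 2 holds.

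On $\{x<d\}$, the updates of $y$ add $\xi_1+\cdots+\xi_{m-1}-(m-1)\xi_0$ to the exponent of $\chi$. Hence, on this set,

$$K\chi=\chi\,\omega^{-(m-1)\xi_0}\Big(\frac{1+\omega}2\Big)^{m-1}.$$

Averaging over $\xi_0$ gives $Q_0\chi=q\chi$, where $|q|=(\cos\beta)^{m-1}|\cos\{(m-1)\beta\}|<1$.

Choose $\eta$ so that $\eta+2\eta/|1-q|<1$, and let $\epsilon\to0$. The mean-zero solution of the finite system $v-Qv=\bar h$ depends continuously on its coefficients, so

$$2h/\epsilon\to\psi,\qquad 2v/\epsilon\to\eta\,\mathrm{Re}\{\chi/(1-q)\}.$$

Since $|g|\le2\max|v|$, we have $h-g>0$ for small $\epsilon$. Thus $h-g\in\mathcal F$, and (2.5) gives $\sigma_*^2=D$. It also gives $\sigma_C^2=D+\|g\|^2=\|v\|^2-\|Qv\|^2$.

In the limit, the event $\{x\ge d\}$ has probability zero, and $\chi$ is uniform on the $d$th roots of unity and independent of $\xi_0$. Using $E(\mathrm{Re}\,c\chi)^2=|c|^2/2$ for complex $c$, we obtain

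$$\lim_{\epsilon\to0}\frac{\sigma_C^2}{\sigma_*^2}=\frac{1-(\cos\beta)^{2(m-1)}\cos^2\{(m-1)\beta\}}{1-(\cos\beta)^{2(m-1)}}.$$

As $d\to\infty$, the right side tends to $\{(m-1)+(m-1)^2\}/(m-1)=m$. ■

## 5 Discussion

With dependent draws, the best weight depends on the sampler as well as on the posterior. Equation (2.6) shows how. The function $Kv$ is the expected total excess of future terms over $p(t)$. The optimal weight is reduced at states where this excess is large, so that present and future errors partly cancel.

The results have three limitations. First, like Chen's theorem, they concern a fixed point $t$, and the optimal weight generally varies with $t$. One run serves all points of a grid, but Step (2) must be repeated for each. Second, optimality is within the class (1.1). Estimators that use further information, such as conditional expectations for other blocks, can have smaller variance. Third, Theorem 3.1 is asymptotic. The conditions in (3.3) were chosen to cover all admissible posteriors at once, and we make no claim about the sample size at which the gain appears.

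## Appendix A: Proof of Theorem 2.1

**Lemma A.1** *For $a\in L^2$, the point of the closed convex set $\mathcal F$ nearest to $-a$ is $F=1_H(\lambda-a)_+$. Here $\lambda(y)$ is, on $H$, the unique solution of $G(\lambda-a)_+=h$.*

**Proof:** For almost every $y$, the function $a(\cdot,y)$ is square integrable under $w_C(\cdot|y)$. The map $c\mapsto G(c-a)_+(y)$ is then continuous, has limits $0$ and $\infty$, and is strictly increasing where it is positive. Hence $\lambda$ exists and is unique on $H$. It is measurable because $\lambda<c$ exactly when $G(c-a)_+>h$.

On $H$ we have $F+a-\lambda=(a-\lambda)_+$ and $F(a-\lambda)_+=0$. Every $F'\in\mathcal F$ satisfies $G(F'-F)=0$, so

$$G\{(F+a)(F'-F)\}=G\{(a-\lambda)_+F'\}\ge0 .$$

Therefore $G(F+a)^2\le G(F'+a)^2$ on $H$. Off $H$, both $F$ and $F'$ vanish. Integrating with $F'=h$ shows that $F\in L^2$, and integrating with a general $F'$ proves the lemma. ■

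**Proof of (a):** The function $\sigma^2$ is convex and quadratic, and differences of members of $\mathcal F$ have mean zero. Thus $F$ minimizes $\sigma^2$ over $\mathcal F$ if and only if

$$\langle F+CF,F'-F\rangle\ge0\quad\text{for all }F'\in\mathcal F .$$

This says that $F$ is the point of $\mathcal F$ nearest to $-CF$. Any $\lambda$ in (2.2) must solve the equation in Lemma A.1, because $GF_w=h$. The lemma therefore gives the stated equivalence. For $F_w=h$, Equation (2.2) reads $Ch=\lambda-h$ on $H$.

**Proof of (b):** Put $a_i=(1+\rho_i)/(1-\rho_i)$, and let $\mathcal A=I+C$ on $L_0^2$. We claim that

$$a_1I\le\mathcal A\le a_2I. \tag{A.1}$$

For reversible $P$, this follows from $\mathcal A=(I+P)(I-P)^{-1}$. In the other case, write a nonzero $f\in L_0^2$ as $u-Pu$ with $u\in L_0^2$. Then

$$\sigma^2(f)=2\langle f,u\rangle-\|f\|^2=\|u\|^2-\|Pu\|^2. \tag{A.2}$$

Since $\|u\|-\|Pu\|\le\|f\|\le\|u\|+\|Pu\|$ and $\|Pu\|\le\rho_2\|u\|$, Inequality (A.1) follows.

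Consequently $\sigma(\cdot)$ is an equivalent Hilbert norm on $L_0^2$. It has a unique minimizer on the closed convex set $\mathcal F-p(t)$, which proves existence and uniqueness.

The bound uses the Kantorovich inequality, as in Watson's (1955) comparison of ordinary and generalized least squares. By (A.1), $\mathcal A+a_1a_2\mathcal A^{-1}\le(a_1+a_2)I$. The arithmetic–geometric mean inequality then gives

$$\sigma_C^2\,\langle\bar h,\mathcal A^{-1}\bar h\rangle\le\kappa\|\bar h\|^4,\qquad\kappa=\frac{(a_1+a_2)^2}{4a_1a_2}.$$

Since $GF_w=h$, the Cauchy–Schwarz inequality gives

$$\|\bar h\|^4=\langle\bar F_w,\bar h\rangle^2\le\sigma_w^2\,\langle\bar h,\mathcal A^{-1}\bar h\rangle .$$

Hence $\sigma_C^2\le\kappa\sigma_w^2$, the case $\bar h=0$ being trivial. Substituting for $a_1$ and $a_2$ shows that $\kappa$ is the constant in (2.3).

**Proof of (c):** On the unit square, let $r(x)=1$ for $x<1/2$ and $r(x)=-1$ otherwise. Let $s(y)$ equal $1$, $0$ and $-1$ on intervals of lengths $1/4$, $1/2$ and $1/4$. Take $\pi=1+rs/2$ and $t=1/4$, so that $h=1+s/2$. Under $\pi$, the functions

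$$e_1=s+r1_{\{s=0\}},\qquad e_2=s-r1_{\{s=0\}}$$

are independent fair signs.

The sampler flips each $e_i$ independently with probability $(1-\rho_i)/2$, and then draws $\theta$ from $\pi$ given the new signs. It is reversible, and its spectrum on $L_0^2$ is $\{\rho_1,\rho_2,\rho_1\rho_2,0\}\subset[\rho_1,\rho_2]$. For $|\gamma|\le1$,

$$F=1+\frac{(1+\gamma)e_1+(1-\gamma)e_2}4\in\mathcal F,\qquad\sigma^2(F)=\frac{(1+\gamma)^2a_1+(1-\gamma)^2a_2}{16}.$$

The value $\gamma=0$ gives the CMDE. The value $\gamma=(a_2-a_1)/(a_1+a_2)$ gives $\sigma^2(F)=\sigma_C^2/\kappa$. ■

## Appendix B: Proof of Theorem 2.2(a) and (b)

**Proof of (a):** Write $F_w=h+e$, where $Ge=0$. For $l\ge1$, we have $P^l\bar F_w=KQ^{l-1}\bar h$. Thus

$$\sigma_w^2=\|\bar F_w\|^2+2\langle\bar F_w,Kv\rangle=V_C+2\langle\bar h,Qv\rangle+\|e\|^2+2\langle e,g\rangle .$$

Since $v=\bar h+Qv$ and $Qv=GKv$,

$$V_C+2\langle\bar h,Qv\rangle=\|v\|^2-\|Qv\|^2=D+\|g\|^2 .$$

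This proves (2.5). By (2.1), the best signed choice is $e=-g1_H$. Equation (2.6) follows from Lemma A.1 with $a=g-h$, after absorbing $h+Qv$ into $\lambda$.

**Proof of (b):** We use a telescoping argument familiar from the theory of products of projections (Halperin 1962). Since $0\le K_i\le I$, we have $(I-K_i)^2\le I-K_i^2$. Put $f_0=v$ and $f_i=K_{m-i}f_{i-1}$. Then

$$\|v-Kv\|^2\le(m-1)\sum_{i=1}^{m-1}\|f_{i-1}-f_i\|^2\le(m-1)\sum_{i=1}^{m-1}\big(\|f_{i-1}\|^2-\|f_i\|^2\big)=(m-1)D .$$

Also $v-Kv=\bar h-g$, and $\bar h$ is orthogonal to $g$. Therefore

$$\sigma_C^2+V_C=D+\|v-Kv\|^2\le mD\le m\sigma_w^2 .$$

For the two-block Gibbs sampler, $K$ is an orthogonal projection, so $\|v-Kv\|^2=D$. If $h>0$ a.e., then $\sigma_\pm^2=D=(\sigma_C^2+V_C)/2$. ■

## Appendix C: Proof of Theorem 2.3

Take a countable base of open balls in $L^2$. If $t\in T$ is not regular, then $r_t$ lies in a basic ball whose preimage under $s\mapsto r_s$ is a null set. The union of these preimages is null, which proves the first assertion.

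Now suppose that the CMDE attains $\sigma_*^2$. By Theorem 2.1(a), $1_HCh$ is a function of $y$. We first find $v\in L^2$ such that

$$v-Kv=\bar h\quad\text{on }H. \tag{C.1}$$

Note that $G$ and $M$ fix the functions of $y$ and commute with multiplication by $1_H$.

*Case (i).* Passing to $P^*$ and $K^*$ if necessary, take $P=KG$, and let $v$ be as in (2.4). Then $Ch-Kv=\sum_{l\ge1}(GK^*)^l\bar h$ is a function of $y$. So $1_HKv$ is a function of $y$, and $Kv=GKv=v-\bar h$ on $H$.

*Case (ii).* Let $u=\sum_{l\ge0}P^l\bar h$, so that $Ch=2(u-\bar h)$. Then $1_Hu$ is a function of $y$, and $Mu=u$ on $H$. Since $u-Pu=\bar h$, Equation (C.1) holds with $v=(1-\alpha)u$.

*Case (iii).* Let $u=\sum_{l\ge0}(KM)^l\bar h$ and $v=Mu$. Because $M\bar h=\bar h$, we have $v=\sum_{l\ge0}(MK)^l\bar h$. Hence

$$u=\bar h+Kv,\qquad Ch=u+Mu-2\bar h .$$

Thus $(I+M)(1_Hu)$ is a function of $y$, so $(I+M)(I-M)(1_Hu)=0$. Since $I+M$ is injective, $u=v$ on $H$, which gives (C.1).

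In every case, either $\pi(H^c)=0$ or $|v|\le b$ for some $b\in L^2$ depending only on $y$. In case (i) we take $b=|v|$. In the other cases, $v$ is bounded when $h$ is bounded and $P$ is uniformly ergodic.

Let $E_\eta$ denote posterior expectation given $x\in B_\eta$. For any $f\in L^2$ depending only on $y$, the number $E_\eta f$ is an average of $\langle f,r_s\rangle$ over $s\in B_\eta$. Hence

$$E_\eta f\to\langle f,h\rangle/p(t)\quad\text{as }\eta\to0. \tag{C.2}$$

Since $K$ preserves $\pi$ and leaves $x$ unchanged, $E_\eta Kf=E_\eta f$ for every integrable $f$. In particular $E_\eta(v-Kv)=0$, so (C.1) gives

$$E_\eta(1_H\bar h)=-E_\eta\{1_{H^c}(v-Kv)\}. \tag{C.3}$$

By (C.2), the left side tends to $V_C/p(t)>0$. If $\pi(H^c)=0$, this is already a contradiction.

Otherwise, for $R>0$ we have $|Kv|\le R+K(b1_{\{b>R\}})$. The right side of (C.3) is therefore at most

$$E_\eta\{1_{H^c}(b+R)\}+E_\eta\{b1_{\{b>R\}}\}$$

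in absolute value. By (C.2), this bound tends to $\langle b1_{\{b>R\}},h\rangle/p(t)$, which is arbitrarily small for large $R$. This is again a contradiction. Hence $\sigma_*^2<\sigma_C^2$. ■

## Appendix D: Proof of Theorem 3.1

We treat both versions together. Let $(\mathcal V,\mathcal V_J,\tau^2)$ denote either $(\mathcal W,\mathcal W_J,\sigma_*^2)$ or $(\mathcal W^\pm,\mathcal W_J^\pm,\sigma_\pm^2)$. The class $\mathcal V$ is convex, and the classes $\mathcal V_J\subset\mathcal V$ increase with $J$. The letter $c$ denotes constants that do not depend on $n$. The chain is stationary until the last paragraph.

**Step 1: Approximation.** We show that

$$\min_{w\in\mathcal V_J}\sigma_w^2\to\tau^2. \tag{D.1}$$

Since $\sigma^2$ is continuous on $L^2$, it suffices to approximate each $F_w$, $w\in\mathcal V$, in $L^2$ by using weights from $\bigcup_J\mathcal V_J$.

Write $W\varphi(y)=\int\varphi(x,y)w_0(x|y)dx$ and $w[\varphi]=w_0(\varphi+1-W\varphi)$. This weight integrates to one, and it is nonnegative if $\varphi\ge0$ and $W\varphi\le1$. All the approximations below preserve nonnegativity when $w\ge0$.

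First, let $\psi=w/w_0$ on $S$. For positive integers $R$ and $R_0$, put

$$\varphi=\psi\,1\{|\psi|\le R,\ x\in[-R,R)^j,\ W|\psi|\le R_0\}.$$

Let $R\to\infty$ and then $R_0\to\infty$. Then $F_{w[\varphi]}\to F_w$ in $L^2$, with dominating functions $|F_w|+(1+R_0)F_0$ and $|F_w|+F_0$ for the two limits. We may therefore fix such a $\varphi$.

Second, divide $[-R,R)^j$ into dyadic cubes $A$ of side $2^{-l}$, and put

$$a_A(y)=\int_A\varphi\,w_0\,dx,\qquad\varphi_l=\sum_A\frac{a_A(y)}{w_0(A|y)}1_A(x),$$

with $0/0=0$. Then $|\varphi_l|\le R$ and $W\varphi_l=W\varphi$. Martingale convergence under $w_0(\cdot|y)$, together with $w_0>0$ on $S$, gives $\varphi_l\to\varphi$ $\pi$-a.e. So $F_{w[\varphi_l]}\to F_{w[\varphi]}$ in $L^2$.

Third, fix $l$ and choose indices $r(A)$ with $A_{r(A)}=A$. The weight

$$\sum_Aa_A(y)w_{r(A)}+\Big\{1-\sum_Aa_A(y)\Big\}w_0 \tag{D.2}$$

equals $w[\varphi']$, where $\varphi'$ is obtained from $\varphi_l$ by deleting the terms with $w_0(A|y)<1/r(A)$. As all $r(A)\to\infty$, $\varphi'\to\varphi_l$ boundedly, so $F_{w[\varphi']}\to F_{w[\varphi_l]}$ in $L^2$.

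Finally, fix the indices $r(A)$. Replace each $a_A$ in (D.2) by its posterior conditional expectation given the cell of $\mathcal B_J$ that contains $y$. Since $\sum_A|a_A|\le R$, the resulting weight belongs to $\mathcal V_J$ for large $J$. Its coefficients converge boundedly a.e. by martingale convergence, and $w_{r(A)}\le r(A)w_0$. This proves (D.1).

**Step 2: Three bounds.** Let $f_a$, for $a=(B,r)$, denote the functions $1_BF_{w_r}$ arising from (3.2). There are at most $2J^2$ of them, and $0\le f_a\le JF_0$. Let

$$\mathcal L_J=\Big\{\sum_a\beta_af_a:|\beta_a|\le2J\Big\}.$$

This set contains $F_w$ and $F_w-F_{w'}$ for $w,w'\in\mathcal V_J$. Its members satisfy $|f|\le4J^3F_0$.

We may assume $\delta\le2$. Put $s=1+\delta/2$ and $\gamma=2-2/s\in(0,1]$. For a block of $L$ consecutive draws, let $U(f)=L^{-1/2}\sum_i\bar f(\Theta_i)$. Since $\sum_ll\|P^l\|_0<\infty$, expanding the variance gives

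$$|EU(f)^2-\sigma^2(f)|\le c\|f\|^2/L\le cJ^6/L\qquad(f\in\mathcal L_J). \tag{D.3}$$

The Hölder and Minkowski inequalities give

$$\|U(f_a)U(f_b)\|_s\le cLJ^2. \tag{D.4}$$

Lastly, suppose that a subadditive functional $\Lambda$ satisfies $\Lambda(Z)\le2\|Z\|_1$ and $\Lambda(Z)\le\epsilon\|Z\|_2$. Split $Z$ according to whether $|Z|\le R$. This gives

$$\Lambda(Z)\le\epsilon\,(R^{2-s}E|Z|^s)^{1/2}+2R^{1-s}E|Z|^s .$$

Taking $R=\epsilon^{-2/s}\|Z\|_s$, or letting $R\to\infty$ if $\epsilon=0$, yields

$$\Lambda(Z)\le3\epsilon^\gamma\|Z\|_s. \tag{D.5}$$

**Step 3: The selected weight.** Let $U_i$ correspond to batch $i$, and let $U_\bullet=N^{-1}\sum_iU_i$. Then

$$\hat\sigma_w^2=\frac1N\sum_{i=1}^NU_i(F_w)^2-U_\bullet(F_w)^2 .$$

Put $\Gamma=1+2\sum_{l\ge1}\|P^l\|_0$. Let $Z$ be a function of a batch, with value $Z_i$ on batch $i$. If $Z$ is square integrable, the Markov property gives $|\mathrm{Cov}(Z_i,Z_{i+l})|\le\|P^l\|_0\mathrm{Var}Z$. Hence (D.5) applies to

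$$\Lambda(Z)=E\Big|N^{-1}\sum_iZ_i-EZ\Big|\quad\text{with}\quad\epsilon=(\Gamma/N)^{1/2}.$$

Also $EU_\bullet(f_a)^2\le cJ^2/N$.

Let $\Delta=\sup_{w\in\mathcal V_J}|\hat\sigma_w^2-\sigma_w^2|$. The quadratic form $\hat\sigma_w^2$ has at most $4J^4$ entries, and each is multiplied by a product of coefficients of size at most $J^2$. Bounding the entries separately by (D.4) and (D.5), and the bias by (D.3), we get

$$E\Delta\le cJ^6/\ell+cJ^8\ell N^{-\gamma/2}.$$

This tends to zero by (3.3). Since $\tau^2\le\sigma_{\hat w}^2\le\min_{\mathcal V_J}\sigma_w^2+2\Delta$, it follows from (D.1) that

$$\sigma^2_{\hat w}\to\tau^2\quad\text{and}\quad\hat\sigma^2_{\hat w}\to\tau^2\quad\text{in }L^1. \tag{D.6}$$

**Step 4: The mean squared error.** Now let $U$ correspond to the last $n'$ draws. Let $\hat f=\sum_a\beta_af_a\in\mathcal L_J$ have coefficients that depend only on the batches. The batches are separated from the last block by $N$ draws. For functions $Z$ of the last block, (D.5) therefore applies to

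$$\Lambda(Z)=|\mathrm{Cov}\{\beta_a\beta_b/(4J^2),Z\}|\quad\text{with}\quad\epsilon=\|P^N\|_0 .$$

Using (D.4), we obtain

$$\Big|EU(\hat f)^2-\sum_{a,b}E(\beta_a\beta_b)\,E\{U(f_a)U(f_b)\}\Big|\le cJ^8n\|P^N\|_0^\gamma\to0,$$

because $\|P^N\|_0$ decays geometrically in $N$. By (D.3), the double sum is within $cJ^6/n'$ of $E\sigma^2(\hat f)$. Thus

$$EU(\hat f)^2=E\sigma^2(\hat f)+o(1). \tag{D.7}$$

Every $F_w$ has mean $p(t)$, so $U(F_{\hat w})=\sqrt{n'}\{\hat p-p(t)\}$. Since $n'/n\to1$, Equations (D.6) and (D.7) give $nE\{\hat p-p(t)\}^2\to\tau^2$.

**Step 5: The central limit theorem.** Given $\epsilon>0$, use (D.1) to fix $J_0$ and $w\in\mathcal V_{J_0}$ with $\sigma_w^2\le\tau^2+\epsilon$. By the parallelogram law and the convexity of $\mathcal V$,

$$\sigma^2(F_{\hat w}-F_w)=2\sigma_{\hat w}^2+2\sigma_w^2-4\sigma^2_{(\hat w+w)/2}\le2(\sigma_{\hat w}^2-\tau^2)+2\epsilon .$$

Hence (D.6) and (D.7) imply

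$$\limsup_{n\to\infty}E\{U(F_{\hat w})-U(F_w)\}^2\le2\epsilon .$$

Gordin and Lifšic (1978) proved that, for a stationary ergodic Markov chain and $f=u-Pu$ with $u\in L^2$, the sum $n^{-1/2}\sum_{i\le n} f(\Theta_i)$ converges in law to $N(0,\|u\|^2-\|Pu\|^2)$. Condition 2 gives both ergodicity and this representation of $\bar F_w$. By (A.2), $U(F_w)$ converges in law to $N(0,\sigma_w^2)$. Comparing characteristic functions and letting $\epsilon\to0$ shows that $U(F_{\hat w})$ converges in law to $N(0,\tau^2)$.

The procedure does not use the first $N$ draws. Under another initial distribution $\nu$, the joint law of the draws that it uses is within total variation distance $\|\nu P^N-\pi\|_{TV}$ of their stationary law. If this distance tends to zero, both the central limit theorem and the consistency of $\hat\sigma_{\hat w}^2$ carry over. ■
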